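# Optimal Zero-Shot Coordination and Its Cognitive Depth in Large Gaussian Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-belief learning (OBL) and cognitive hierarchies pursue zero-shot coordination by limiting the depth of reasoning. We ask whether this restriction loses anything, and how deep a hierarchy should be. Take any finite turn-based Dec-POMDP, give each player one of $N$ independent uniform private types, and add i.i.d. Gaussian rewards indexed by the types and the trajectory. Each training run sees its own $n$ noisy samples of every reward. For every fixed $n$, we give an exact variational formula for the best cross-play return of any algorithm as $N\to\infty$, with no bound on computation. Finite hierarchies of action-value computations come arbitrarily close to it.

We evaluate the formula to leading order when a fixed number of players each take one of $A$ hidden actions, with $A\to\infty$ after $N$. The optimum is a staircase. If $(\log A)^{d-1}\ll n\ll(\log A)^d$, a quantal cognitive hierarchy of depth $d$ is optimal among all algorithms, and a shallower one is not. Forbidding shared labels costs exactly one step of the staircase. In particular, for two players and $\log A\ll n\ll(\log A)^2$, level-1 OBL is an asymptotically optimal label-free algorithm in this game.

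## 1 Introduction

In zero-shot coordination (ZSC), several parties run the same learning algorithm independently, and their agents must then play together. A high self-play (SP) return is not enough, because the runs may settle on incompatible policies. The objective is the cross-play (XP) return.

Off-belief learning (Hu et al., 2021) addresses this by building a policy in levels, each of which interprets past actions through the level below. In an exactly known game every level is unique, so independent runs agree. Real runs only estimate the game. In their toy environment, Hu et al. observed that the higher levels of different runs drift apart as estimation noise is amplified. They suggested a higher temperature or more regularization as a remedy.

A simple calculation shows how such drift can arise. Suppose an agent chooses among $A$ actions with independent standard Gaussian values. The two best values differ by about $1/\sqrt{\log A}$. For a softmax sharp enough to separate them, an error of variance $\varepsilon$ in the values causes a squared error of about $\varepsilon\log A$ in the policy. The next level computes its values from this policy and inherits the error. Each level therefore multiplies the disagreement between runs by about $\log A$.

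This could be a defect of hierarchies that a better algorithm avoids. We therefore ask: *what is the best cross-play that any algorithm can reach from a given amount of data, and how much reasoning does it take?*

We answer this for large games with independent private types and i.i.d. Gaussian rewards. We first determine the optimal cross-play at every fixed sample size, in the limit of many types, and show that finite hierarchies approach it (Theorem 1). The competing algorithms need not be efficient, continuous or stable, and they may share labels and random seeds.

We then solve the hidden-action game with many actions. There the factor $\log A$ per level is unavoidable for every algorithm, and a quantal cognitive hierarchy is optimal on each step of the resulting staircase (Theorem 2). Without shared labels the staircase shifts by one step (Theorem 3). For two players, level-1 OBL attains its first nonzero step (Corollary 1).

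## 2 Related Work

ZSC was introduced by Hu et al. (2020), whose other-play algorithm randomizes over known symmetries. Treutlein et al. (2021) formalized it as label-free coordination in an exactly known game. Anwar et al. (2024) proposed noisy ZSC, in which each party sees its own noisy copy of the game, and reduced it to a larger Dec-POMDP. Our model is an instance of theirs. We compute its optimal value and construct algorithms that approach it.

Cognitive hierarchies are due to Camerer et al. (2004). Their softmax variant, the quantal cognitive hierarchy, was studied as a model of human play by Wright and Leyton-Brown (2017). Cui et al. (2021) trained hierarchies for ZSC in Hanabi. The theory of OBL concerns uniqueness, policy improvement and equilibrium. We know of no earlier result that compares a hierarchy with all algorithms using the same data.

Our general hierarchies are a form of approximate message passing, or AMP (Bolthausen, 2014; Bayati and Montanari, 2011). For a single optimizer who sees a spin glass exactly, AMP is optimal among Lipschitz algorithms in broad classes of models (El Alaoui et al., 2021; Huang and Sellke, 2025). Sellke (2025) extended this to stable algorithms for pure spherical models. In rank-one estimation, AMP matches low-degree polynomials (Montanari and Wein, 2022; Fu et al., 2026); see also Jones and Pesenti (2024). Those results restrict the algorithm. We leave it unrestricted and must determine exactly what each level loses to a fixed amount of noise.

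The ceiling $2p/(p+1)$ of our staircase is known from the large average submatrix and subtensor problems. It is reached there by incremental greedy selection (Gamarnik and Li, 2018; Hegade and Kızıldağ, 2025; Erba et al., 2025) and is optimal for online algorithms (Bhamidi et al., 2025). Our quantal hierarchy uses fresh entries at each level, as that procedure does. The dependence on the sample size is new.

Our proofs split Gaussian polynomials into nearly Gaussian pieces. This idea comes from Kane (2017), De and Servedio (2014), and Herry et al. (2024).

## 3 Background

**Dec-POMDPs.** Let $\Gamma$ be a finite turn-based Dec-POMDP of bounded length with $p\ge2$ players, each of whom remembers its action-observation history. A *sequence* $\sigma$ of player $i$ is such a history followed by an action, or the empty sequence. We represent a policy by the vector $x^i$, where $x^i_\sigma$ is the product of $i$'s action probabilities along $\sigma$. These vectors form a polytope $X_i$. A complete trajectory $z$ has reward $r_z$ and probability $c_z\prod_i x^i_{\sigma_i(z)}$. Here $c_z$ is the contribution of chance and $\sigma_i(z)$ is the last sequence of $i$ in $z$.

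**Large Gaussian games.** In $\Gamma_N$, player $i$ first observes a private type $\theta_i$. The types are independent and uniform on $[N]$. The players then play $\Gamma$, so a policy is a map $\pi^i:[N]\to X_i$. With i.i.d. standard Gaussians $G_{\theta z}$, the return is

$$J(\pi)=\mathbb E_\theta\sum_z c_z\big(r_z+N^{(p-1)/2}G_{\theta z}\big)\prod_i\pi^i_{\sigma_i(z)}(\theta_i).$$

The scaling makes an action's value, averaged over the partners' types, of order one.

**Zero-shot coordination from samples.** The game $\Gamma$ is known and $G$ is not. A training run observes each entry of $G$ a total of $n$ times, with independent standard Gaussian noise. Equivalently, it observes

$$Y=\rho G+\sqrt{1-\rho^2}\,Z,\qquad \rho^2=\frac n{n+1},$$

where $Z$ is a fresh standard Gaussian table. An *algorithm* is any measurable map from $Y$, a shared seed and a private seed to a joint policy. There are $p$ runs, and player $i$ uses its part of the output of run $i$. The cross-play return $\mathrm{XP}$ is the expectation of $J$ over $G$, the data and the seeds. Its supremum over algorithms is $\mathrm{XP}^*_N(\rho)$.

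## 4 Reasoning Hierarchies

### 4.1 Levels and action values

A level of reasoning evaluates actions under a model of the partners. A *model* of player $m$ is a map $u^m:[N]\to[0,1]\cdot X_m$, which gives each type a belief weight and a policy. The learned action values of type $j$ of player $i$ are

$$Q^i_\sigma[u](j)=N^{-(p-1)/2}\sum_{\theta:\,\theta_i=j}\ \sum_{z:\,\sigma_i(z)=\sigma}c_zY_{\theta z}\prod_{m\ne i}u^m_{\sigma_m(z)}(\theta_m).\tag{1}$$

Up to normalization, the learned parts of OBL's counterfactual values are weighted sums of such terms. There the model follows $\pi_0$ in the past and $\pi_1$ in the future.

A *hierarchy of depth $d$* keeps a finite-dimensional record for every type of every player. The record starts with a tag drawn from the seeds. Each of the $d$ levels forms finitely many models, by applying Lipschitz functions to the records type by type, and appends the values (1). The output policy of a type is a Lipschitz function of its final record. These functions do not depend on $N$.

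### 4.2 The limiting problem

Give each player, independently, a uniform variable $\xi\in[0,1]$ of *weight* $0$ and countably many independent standard Gaussians of each weight $k\ge1$. For every sequence $\sigma$, designate one Gaussian $W_{\sigma,k}$ of weight $k$. It will stand for the new information about $\sigma$ found at level $k$. A *rule* $x^i$ is a measurable $X_i$-valued function of player $i$'s variables.

The weight of a Hermite monomial is the sum of the weights of its variables, counted with multiplicity. Write $h^{(k)}$ for the weight-$k$ part of $h$, and $T_\rho h=\sum_k\rho^kh^{(k)}$. For rules $x=(x^i)$ define

$$h_{i,z}=\prod_{m\ne i}x^m_{\sigma_m(z)},\qquad \nu_{i,\sigma}(k)=\sum_{z:\,\sigma_i(z)=\sigma}c_z^2\,\|h_{i,z}^{(k)}\|_2^2,$$

$$\Phi_\rho(x)=\sum_zc_zr_z\prod_i\mathbb E\,x^i_{\sigma_i(z)}+\sum_{i,\sigma}\sum_{k\ge0}\rho^{2k+1}\sqrt{\nu_{i,\sigma}(k)}\ \mathbb E\big[x^i_\sigma W^i_{\sigma,k+1}\big].\tag{2}$$

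Let $V(\rho)=\sup_x\Phi_\rho(x)$.

### 4.3 Optimality of hierarchies

**Theorem 1.** *For every $\Gamma$ and every fixed $\rho\in(0,1)$,*

$$\lim_{N\to\infty}\mathrm{XP}^*_N(\rho)=V(\rho).$$

*For every $\varepsilon>0$, some hierarchy of finite depth has $\liminf_N\mathrm{XP}\ge V(\rho)-\varepsilon$.*

Appendix A.2 contains the proof. The hierarchy uses the same data as the algorithms it is compared with. In (2), $\nu_{i,\sigma}(k)$ measures how much of the partners' behavior has weight $k$. Responding to that behavior requires weight $k+1$, and training noise discounts the gain by $\rho^k\cdot\rho^{k+1}$.

## 5 Cognitive Depth in the Hidden-Action Game

From now on, each player in $\Gamma$ takes one of $A$ actions without seeing the others' actions, and $r=0$. Put $L=\log A$. We fix $p$, let $N\to\infty$, and then let $A\to\infty$. The sample size $n$ may depend on $A$, and $a\ll b$ means $a/b\to0$.

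### 5.1 The staircase

A *quantal cognitive hierarchy* (QCH) of depth $d$ divides each player's types in advance into levels $0,\dots,d$. A fraction $q_{i,\ell}$ of the types of player $i$ have level at most $\ell$. Level 0 plays action 1. A type of level $\ell\ge1$ plays a softmax of its values (1). Its model gives the lower-level types weight one and their computed policies, and gives all other types weight zero. Temperatures may depend on the player and the level.

Set $v_0=0$ and

$$v_d=\max_{0\le q_{i,0}\le\dots\le q_{i,d}=1}\ \sum_{i=1}^p\sum_{\ell=1}^d(q_{i,\ell}-q_{i,\ell-1})\prod_{m\ne i}\sqrt{q_{m,\ell-1}}.\tag{3}$$

These numbers increase strictly to $2p/(p+1)$ (Lemma 7). For two players, $v_1=1$, $v_2\ge5/4$, and the limit is $4/3$.

**Theorem 2.** *In the hidden-action game, fix $d\ge1$ and suppose $L^{d-1}\ll n\ll L^d$. Then*

$$V(\rho)=(v_d+o(1))\sqrt{2L}.$$

*A QCH of depth $d$ attains this value to leading order. Every QCH of smaller depth has limiting cross-play at most $v_{d-1}\sqrt{2L}$.*

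Appendix A.3 contains the proof. Within one step, more data does not change the leading term. No temperature, regularizer or other change of algorithm recovers the return of a later step.

### 5.2 Label-free coordination and grounded policies

The QCH uses shared labels to assign levels and to name action 1. In the *label-free* problem, the type labels of each player and the action labels of each type are permuted uniformly at random, independently for each run. The players' roles remain known.

**Theorem 3.** *Under the assumptions of Theorem 2, the best label-free cross-play has $\liminf_N$ and $\limsup_N$ both equal to $(v_{d-1}+o(1))\sqrt{2L}$.*

Appendix A.4 contains the proof. Shared labels are thus worth a factor $\log A$ in data. In our label-free construction, level 0 plays a softmax response to the uniform policy, which is the grounding step of OBL.

**Corollary 1.** *In the two-player hidden-action game with $L\ll n\ll L^2$, run zero-temperature OBL for one level from the uniform policy, using the table $Y$. Its cross-play is $(1+o(1))\sqrt{2L}$, which is optimal to leading order among label-free algorithms.*

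### 5.3 The gap to self-play

**Corollary 2.** *In the hidden-action game, $\sup_{\rho<1}V(\rho)=\big(\tfrac{2p}{p+1}+o(1)\big)\sqrt{2L}$. The best self-play return from one run's data is $(\sqrt p+o(1))\sqrt{2L}$ as soon as $n\gg1$.*

Both corollaries are proved in Appendix A.5. The ratio of cross-play to self-play is $2\sqrt p/(p+1)$, which is below one and vanishes as $p$ grows. Almost surely all rewards are distinct, so the game has no symmetry for other-play to remove. The gap is caused by independent estimation.

## 6 Conclusion and Future Work

In large Gaussian games, restricting ZSC algorithms to finite hierarchies loses nothing in the limit. In the hidden-action game with many actions, the data determine the right depth, and each further level costs a factor $\log A$.

The results rely on independent types, independent rewards, and taking $N\to\infty$ first. They make no prediction for a structured game such as Hanabi, where Cui et al. (2021) found cognitive hierarchies weaker than $k$-level reasoning. We have not determined the transitions at $n\asymp L^d$, or the behavior when $n$ grows with $N$. Theorem 1 also covers games with observed actions. Evaluating (2) there would show how much signaling independent learners can sustain.

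## A Proofs of Theorems

### A.1 Lemmas

For a function $u$ of standard Gaussians, $u^{(k)}$ is its component in the $k$th Wiener chaos, and $T_\rho u=\sum_k\rho^ku^{(k)}$ is the noise operator. We say that $u$ has *order* $k$ if $u=u^{(k)}$. For such $u$, put

$$\operatorname{flat}(u)=\sup\{\mathbb E[uvw]:\ \|v\|_2=\|w\|_2=1,\ v,w\text{ have positive orders summing to }k\},$$

with $\operatorname{flat}(u)=0$ if $k=1$. We use two standard results (Nourdin and Peccati, 2012, Sections 2.8, 5.2 and 6.2).

**Hypercontractivity.** For $0\le\lambda\le1$, $\|T_\lambda u\|_2\le\|u\|_{1+\lambda^2}$. Every moment of a polynomial is bounded in terms of its degree and its $L^2$ norm.

**Fourth moment theorem** (Nualart–Peccati, Peccati–Tudor, Nualart–Ortiz-Latorre). For an $L^2$-bounded sequence of fixed positive order, the fourth cumulant is nonnegative, and it tends to zero if and only if $\operatorname{flat}$ does. Suppose finitely many such sequences, of any orders, have $\operatorname{flat}\to0$. Then $\operatorname{Var}\langle\nabla u,\nabla v\rangle\to0$ for each pair, and their joint law approaches the centered Gaussian law with the same covariance.

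The theorem is usually stated with the contraction norms $\|UU^\top\|_{\rm HS}$, where $U$ ranges over matrix unfoldings of the coefficient tensor. The two forms agree because $\operatorname{flat}(u)$ is comparable to $\max_U\|U\|_{\rm op}$, and $\|U\|_{\rm op}^2\le\|UU^\top\|_{\rm HS}\le\|U\|_{\rm op}\|U\|_{\rm HS}$. Since the theorem holds for all sequences, its conclusions are uniform given the orders and norm bounds.

**Arrays.** In Lemmas 1–4 and their applications, limits in $N$ are taken along an arbitrary nonprincipal ultrafilter. An *array* is a sequence $u=(u_N(\theta))$ of functions of the Gaussians. Arrays of bounded norm, modulo those of norm zero, form a Hilbert space $\mathcal H$ under

$$\langle u,v\rangle=\lim_N\mathbb E_\theta\,\mathbb E[u_N(\theta)v_N(\theta)].$$

We call an array

- an *$i$-array* if it depends on $\theta$ only through $\theta_i$, and *global* if it does not depend on $\theta$;
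- *tame* if its entries are polynomials with uniformly bounded degrees and $L^2$ norms;
- *primitive* if it is tame, has a fixed positive order, and $\lim_N\mathbb E_\theta\operatorname{flat}(u_N(\theta))=0$;
- *local* if it is a primitive $i$-array and $\lim_N\sup_{\|S\|_2=1}\mathbb E_\theta\big(\mathbb E[u_N(\theta)S]\big)^2=0$.

By hypercontractivity, tame arrays form an algebra and have bounded moments. Multiplication by a tame array is a bounded operator on arrays of any fixed degree.

**Lemma 1.** *Every tame $i$-array of degree at most $k$ is a limit in $\mathcal H$ of polynomials in tame $i$-arrays of order zero, local $i$-arrays and global primitives. The polynomials can be taken of degree at most $k$, counting each variable with its order.*

*Proof.* We use induction on $k$; the case $k=0$ is trivial. Let $\mathcal K$ be the closure of the tame $i$-arrays of order $k$. Let $\mathcal D\subseteq\mathcal K$ be the closed span of two kinds of arrays:

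- $(vw)^{(k)}$, for tame $i$-arrays $v,w$ of positive orders summing to $k$;
- $\xi S$, for a tame $i$-array $\xi$ of order zero and a tame global $S$ of order $k$.

Take $u\in\mathcal K\ominus\mathcal D$, represented by an $i$-array of order $k$. Put $u_R=u\,\mathbf 1\{\|u_N(\theta)\|_2\le R\}$. If $v$ is tame with entry norms at most $R/2$, then $\|u-u_R\|\le2\|u-v\|$. Hence $u_R\to u$. Also $u_R\perp\mathcal D$, because the spanning set is closed under multiplication by this indicator.

Choosing $v,w$ optimally at each $\theta_i$ shows that $u_R$ is primitive. Choosing the maximizing $S$ in the definition of locality, with $\xi=\mathbb E[u_RS]$, shows that $u_R$ is local.

It remains to approximate $\mathcal D$. The array $(vw)^{(k)}$ is $vw$ minus tame arrays of lower order. The induction hypothesis applies to all of these; in the product we approximate one factor at a time. Finally, the same projection argument without $\theta$ writes a global $S$ as a global primitive plus a limit of sums of terms $(vw)^{(k)}$. ∎

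A *list* consists of countably many global primitives $S$ and, for each $i$, countably many tame order-zero $i$-arrays $\xi^i$ and local $i$-arrays $\zeta^i$. We orthonormalize $S$ within each order. We also include in $\xi^i$ all covariances between members of $\zeta^i$, as functions of $\theta_i$.

**Lemma 2.** *The joint law of a list converges, with all moments, to a law $\Omega$ of the following form. The variables $S$ are i.i.d. standard Gaussians. The blocks $(\xi^i,\zeta^i)$ are independent of $S$ and of each other, as are copies evaluated at further independent types. Given $\xi^i$, the family $\zeta^i$ is centered Gaussian with the recorded covariance.*

*Give each variable its order as weight. Evaluation of polynomials extends to an isometry $\iota:L^2(\Omega)\to\mathcal H$ that sends weight $k$ to order $k$. For bounded Lipschitz $\varphi$ and finite tuples $x$, we have $\iota\varphi(x)=\varphi(\iota x)$.*

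*Proof.* Apply the fourth moment theorem conditionally on the types. By locality, the covariance of a local array with a global array, or with an array at an independent type, vanishes in mean square. This gives the limit law. Moments converge by hypercontractivity. Polynomials are dense in $L^2(\Omega)$ because finite marginals have exponential moments, so $\iota$ is well defined.

The weight-$k$ space is spanned by Wick monomials $P$ of weight $k$ in $(S,\zeta)$, with coefficients polynomial in $\xi$. Let $\mathcal L$ be the operator that multiplies the $k$th chaos by $k$. For primitives $u_a$ of orders $k_a$,

$$\mathcal LP(u)=\sum_ak_au_a\,\partial_aP-\sum_{a,b}\langle\nabla u_a,\nabla u_b\rangle\,\partial_a\partial_bP.$$

In the limit we may replace $\langle\nabla u_a,\nabla u_b\rangle$ by its mean $k_a\mathbb E[u_au_b]$. The right side then equals $kP$. So $\|(\mathcal L-k)P(u)\|=0$, and $\iota P$ has order $k$.

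For polynomial $x$ and $P$, convergence in law and of moments gives $\|\varphi(\iota x)-\iota P\|=\|\varphi(x)-P\|$. Let $P\to\varphi(x)$, and then extend to all $x$ by Lipschitz continuity. ∎

For an array $h$ that does not depend on $\theta_i$, define the $i$-array

$$\delta_{i,z}h=N^{-(p-1)/2}\sum_{\theta_{-i}}\Big(G_{\theta z}-\frac{\partial}{\partial G_{\theta z}}\Big)h(\theta_{-i}).$$

**Lemma 3.**

*(a) The map $\delta_{i,z}$ raises order by one. If $h$ has degree at most $k$, then $\mathbb E(\delta_{i,z}h)^2\le(k+1)\,\mathbb E_{\theta_{-i}}\mathbb Eh^2$ at each $\theta_i$.*

*(b) For tame $h,h'$, the covariance $\mathbb E[\delta_{i,z}h\ \delta_{i,z'}h']$ converges in $L^1(\theta_i)$ to $\mathbf 1_{z=z'}\langle h,h'\rangle$. For tame global $S$, we have $\delta_{i,z}(Sh)=S\,\delta_{i,z}h$ in $\mathcal H$.*

*(c) If $e$ is a polynomial of pure weight $k$ in the blocks $m\ne i$ of a list, then $\delta_{i,z}\iota e$ is local of order $k+1$.*

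*Proof.* Part (a) follows from the standard bound $\mathbb E(\operatorname{div}u)^2\le\mathbb E|u|^2+\mathbb E\|\nabla u\|_{\rm HS}^2$ for the Gaussian divergence. It also holds if $h$ depends on $\theta_i$.

Call the entries with $\theta_i=j$ *row $j$*. Let $h_{[j]}$ be $h$ with row $j$ averaged out. A Hermite monomial of degree $k$ meets at most $k$ rows, so

$$\frac1N\sum_j\mathbb E(h-h_{[j]})^2\le\frac kN\,\mathbb Eh^2.\tag{4}$$

By (a), $\delta_{i,z}h$ is equal in $\mathcal H$ to

$$D(j)=N^{-(p-1)/2}\sum_{\theta:\,\theta_i=j}G_{\theta z}\,h_{[j]}(\theta_{-i}).$$

Conditionally on everything outside row $j$, these sums are centered Gaussians, independent for different $z$. Their covariances give the first claim of (b). For the second, use (4) to replace $S$ by $S_{[j]}$, which factors out of the sum.

For (c), represent $h=\iota e$ by its tame order-$k$ component. The fourth cumulant of $D(j)$ is $3\operatorname{Var}(\mathbb E_{\theta_{-i}}h_{[j]}^2)$. By (4), its average over $j$ has the same limit as $3\operatorname{Var}(\mathbb E_{\theta_{-i}}h^2)$. This limit is zero, since by Lemma 2 the values of $h$ at two independent type profiles become independent. So the array is primitive.

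If $S$ has order $k+1$ and norm one, then $\mathbb E[D(j)S]=\mathbb E[D(j)(S-S_{[j]})]$. By (4), its mean square over $j$ is $O(1/N)$, uniformly in $S$. This proves locality. ∎

**Lemma 4.** *Let $f^i$ be $X_i$-valued $i$-arrays, and suppose run $i$ outputs $f^i(Y)$ for player $i$. Put $F^i=T_\rho f^i$ and $H_{i,z}=\prod_{m\ne i}F^m_{\sigma_m(z)}$. The limiting cross-play is*

$$\sum_zc_zr_z\Big\langle1,\prod_iF^i_{\sigma_i(z)}\Big\rangle+\sum_{i,z}c_z\sum_{k\ge0}\Big\langle\big(F^i_{\sigma_i(z)}\big)^{(k+1)},\ \delta_{i,z}H_{i,z}^{(k)}\Big\rangle.\tag{5}$$

*Replacing $f$ by another such family $f'$ changes it by at most $C(\Gamma,\rho)\|T_{\sqrt\rho}(f-f')\|$.*

*Proof.* Given $G$, the runs are independent with mean outputs $F^i$. By multilinearity, $\mathrm{XP}=\mathbb EJ(F)$. Gaussian integration by parts gives

$$\mathbb E\Big[G_{\theta z}\prod_iu^i\Big]=\sum_i\mathbb E\Big[u^i\,\Big(G_{\theta z}-\frac\partial{\partial G_{\theta z}}\Big)\prod_{m\ne i}u^m\Big].\tag{6}$$

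Expanding in chaoses gives (5) at each $N$. By Lemma 3(a), the $k$th inner product is at most $\rho^{k+1}\sqrt{k+1}$ in absolute value. We may therefore pass to the limit term by term.

Let $\Delta=\|T_{\sqrt\rho}(f-f')\|$. Then $F^{(k)}$ changes by at most $\rho^{k/2}\Delta$, and $H$ changes by $O(\Delta)$ because its factors are bounded. Summing over $k$ proves the last claim. ∎

The next lemma is the source of the staircase. It says that profiting from values of weight $k$ forces a policy to have weight of order at least $kL$.

**Lemma 5.** *Let $x$ be a rule with values in the simplex on $[A]$. Let $K$ be a random variable with $\mathbb P(K=k)=\sum_a\|x_a^{(k)}\|_2^2$, and with the remaining mass at $\infty$. Let $w$ be a measure of mass at most one on $\{1,2,\dots\}$, and put $U_a=\sum_k\sqrt{w(k)}\,W_{a,k}$. If $1\le B\ll L$, then, uniformly in $x$ and $w$,*

$$\mathbb E\sum_ax_aU_a\le\sqrt{2L}\,\Big(\mathbb E\sqrt{w([1,K/B))}+o(1)\Big).$$

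*Proof.* Fix an integer $M$. Put $k_1=1$, and let $k_{t+1}$ be the least $k$ with $w((k_t,k])>1/M$, or $\infty$ if there is none. This gives at most $M$ intervals $I_t=[k_t,k_{t+1})$, each with $w(I_t\setminus\{k_t\})\le1/M$. Put $\phi_t=\sqrt{w([1,k_t])}$ and $\phi_0=0$.

Let $U_a^t$ be the part of $U_a$ over $I_t$. Let $\ell_a$ be the largest $t$ with $U_a^t>M^{-2}\sqrt{2L}$, or $0$ if there is none. Draw $\hat a$ from $x$, and put $\ell=\ell_{\hat a}$. Then

$$U_{\hat a}\le\max_a\sum_{t\le\ell}U_a^t+\frac{\sqrt{2L}}M.$$

For each fixed value of $\ell$, the maximum has mean at most $\sqrt{2L}(\phi_\ell+M^{-1/2})$ and variance at most one. Summing the deviations over the possible values gives

$$\mathbb EU_{\hat a}\le\sqrt{2L}\,\big(\mathbb E\phi_\ell+2M^{-1/2}\big)+M.\tag{7}$$

Fix $t\le t'$ and put $y_a=x_a\mathbf 1\{\ell_a=t'\}$. This function is supported on $\{U_a^{t'}>M^{-2}\sqrt{2L}\}$. That event has probability at most $A^{-1/M^4}$ and involves only variables of weight at least $k_t$.

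Let $\eta=e^{-1/(Bk_t)}$. On those variables, $T_\eta$ acts with correlations at most $\lambda=e^{-1/B}$. On the others it is a contraction. Apply hypercontractivity and Hölder's inequality conditionally on the others. Since $2/(1+\lambda^2)-1=\tanh(1/B)$,

$$\|y_a^{(\le Bk_t)}\|_2^2\le e^2\|T_\eta y_a\|_2^2\le e^2A^{-\tanh(1/B)/M^4}\|y_a\|_2^2.$$

The sum over $a$ is $o(1)$, because $\sum_a\|y_a\|_2^2\le1$ and $B\ll L$. The remaining part of $x$, namely $(x_a\mathbf 1\{\ell_a<t\})_a$, has squared norm at most $\mathbb P(\ell<t)$. By the triangle inequality,

$$\mathbb P(K\le Bk_t)\le\mathbb P(\ell<t)+o(1).$$

Therefore

$$\mathbb E\phi_\ell\le\sum_t(\phi_t-\phi_{t-1})\,\mathbb P(K>Bk_t)+o(1)\le\mathbb E\sqrt{w([1,K/B))}+o(1).$$

Insert this in (7). Let $A\to\infty$, and then $M\to\infty$. ∎

**Lemma 6.** *Let $\beta=C\sqrt{2L}$ with $C\ge2$, and let $\psi(U)=\operatorname{softmax}(\beta U)$. Let $U,U'$ be standard Gaussian vectors in $\mathbb R^A$ with coordinatewise correlation $1-\varepsilon$. Then*

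$$\mathbb E[\psi(U)\cdot U]\ge\big(1-\tfrac1C-o(1)\big)\sqrt{2L},\qquad \mathbb E|\psi(U)|^2\ge1-\tfrac1C,\qquad \mathbb E|\psi(U)-\psi(U')|^2\le2\beta^2\varepsilon.$$

*Proof.* The softmax maximizes $\psi\cdot U$ plus $1/\beta$ times the entropy. Hence $\psi\cdot U\ge\max_aU_a-L/\beta$, and $\mathbb E\max_aU_a\sim\sqrt{2L}$ gives the first bound. Integration by parts gives $\beta(1-\mathbb E|\psi|^2)=\mathbb E[\psi\cdot U]\le\sqrt{2L}$, which is the second.

The Hermite expansion gives $\mathbb E|\psi(U)-\psi(U')|^2\le2\varepsilon\,\mathbb E\|\nabla\psi\|_{\rm HS}^2$. The Jacobian $\beta(\operatorname{diag}\psi-\psi\psi^\top)$ is positive semidefinite with trace at most $\beta$. This gives the third bound. ∎

**Lemma 7.** *The sequence $v_d$ increases strictly to $2p/(p+1)$. For $p=2$, we have $v_1=1$ and $v_2\ge5/4$.*

*Proof.* The sum in (3) is a lower Riemann sum for $\int\sum_i\prod_{m\ne i}\sqrt{q_m}\,dq_i$ along a monotone path. Put $s_i=\sqrt{q_i}$, with mean $\bar s$. By the AM–GM inequality, the integrand is

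$$2\Big(\prod_ms_m\Big)\sum_ids_i\le2p\,\bar s^{\,p}\,d\bar s.$$

So $v_d\le2p/(p+1)$. The choice $q_{i,\ell}=\ell/d$ approaches this bound.

Starting one coordinate at $0$ and the others at $1$ gives $v_1\ge1>v_0$. For $d\ge1$, take an optimal path and delete its initial steps of zero gain. Some player $i$ now gains in the first step, so $q_{m,0}>0$ for all $m\ne i$. Raising $q_{i,0}$ to $\max(q_{i,0},\varepsilon)$ loses at most $\varepsilon$. Prepend a step that raises one coordinate $m\ne i$ from $0$ to $q_{m,0}$. This gains at least a constant times $\sqrt\varepsilon$, so $v_{d+1}>v_d$.

For $p=2$, $v_1$ is the maximum over $[0,1]^2$ of $(s_1+s_2)(1-s_1s_2)$. This is at most $1$ because $s_1+s_2\le1+s_1s_2$. The path $(0,\frac14),(1,\frac14),(1,1)$ gives $v_2\ge5/4$. ∎

### A.2 Proof of Theorem 1

**Upper bound.** Take any sequence of algorithms. Fix a value of the shared seed that does at least as well as the average, and average out the private seeds. This gives arrays $f^i$ as in Lemma 4. By that lemma, replacing $f$ by $T_\eta f$ changes the return arbitrarily little as $\eta\uparrow1$. So we may assume that each $f^i$ is a limit of tame arrays.

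By Lemmas 1 and 2, there is a list for which $f^i=\iota x^i$, with $x^i=x^i(S,\xi^i,\zeta^i)$. Apply the last claim of Lemma 2 to the truncated distance from $X_i$, and to truncated products. It shows that $x^i\in X_i$ almost surely and that

$$H_{i,z}=\iota\prod_{m\ne i}T_\rho x^m_{\sigma_m(z)}.$$

For each $i$, choose an orthonormal basis $(e_b)$ of the $L^2$ space of the blocks $m\ne i$, consisting of polynomials of pure weight. Expand

$$\prod_{m\ne i}T_\rho x^m_{\sigma_m(z)}=\sum_b\alpha_{z,b}(S)\,e_b.$$

By Lemma 3(c), we may add $\omega_{z,b}=\delta_{i,z}\iota e_b$ to the local arrays of player $i$. By Lemma 3(b), in the limit these are independent standard Gaussians given $\xi^i$. The same lemma turns player $i$'s part of the second sum in (5) into

$$\sum_zc_z\,\mathbb E\Big[T_\rho x^i_{\sigma_i(z)}\sum_b\alpha_{z,b}(S)\,\omega_{z,b}\Big].\tag{8}$$

Let $y^i$ be $x^i$ with the noise operator applied only to the variables $S$. Now condition on $S$. Each $y^i$ is an $X_i$-valued function of block $i$. Moreover $T_\rho x^i=T_\rho y^i$, where the operator on the right acts on that block alone.

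Define $\nu$ from $y$ as in Section 4.2. By Parseval's identity,

$$\sum_{z:\,\sigma_i(z)=\sigma}\ \sum_{b:\ e_b\text{ has weight }k}c_z\,\alpha_{z,b}(S)\,\omega_{z,b}=\rho^k\sqrt{\nu_{i,\sigma}(k)}\ W_{\sigma,k+1}.$$

Here the $W_{\sigma,k+1}$ are independent standard Gaussians of weight $k+1$, given $\xi^i$. If $\nu_{i,\sigma}(k)=0$, we take a fresh Gaussian. Also,

$$\mathbb E[(T_\rho y^i_\sigma)W_{\sigma,k+1}]=\rho^{k+1}\,\mathbb E[y^i_\sigma W_{\sigma,k+1}].$$

Within each weight, complete the $W$'s to an orthonormal Gaussian basis by the Gram–Schmidt process. This can be done measurably in $\xi^i$, adding unused variables if necessary. Write $\xi^i$ as a function of one uniform variable. Then $y$ is a tuple of rules.

The blocks are independent, so the first sum in (5) conditionally equals the first sum in (2). Together with (8), this shows that the limiting cross-play is

$$\mathbb E_S\,\Phi_\rho(y)\le V(\rho).\tag{9}$$

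**Lower bound.** The functional $\Phi_\rho$ is continuous in $L^2$, since the sequences $(\sqrt{\nu(k)})_k$ and $(\mathbb E[x_\sigma W_{\sigma,k+1}])_k$ vary continuously in $\ell^2$. By conditional expectation and smoothing, it suffices to treat rules of a simple form. They are Lipschitz in finitely many Gaussians, and they depend on $\xi$ through a finite partition into intervals.

*Step 1: constructing the variables.* Assign type $j$ to the interval containing $j/N$.

Call a Gaussian used by the rule *auxiliary* if it is undesignated, or if it is a $W_{\sigma,k+1}$ with $\nu_{i,\sigma}(k)=0$. Realize an auxiliary variable of weight $k$ as $N^{-1/2}\sum_{t\le N}g_{t,1}\cdots g_{t,k}$. We use new standard Gaussians $g$ for every variable, player and type. This array is local: its fourth cumulant is $O(1/N)$, and its entries are orthonormal. The shared seed supplies $g$, and each run uses its private seed to form a $\rho$-correlated copy. Lemma 4 then applies on the enlarged Gaussian space.

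Define the other variables by induction on $k$:

$$W^i_{\sigma,k+1}=\nu_{i,\sigma}(k)^{-1/2}\sum_{z:\,\sigma_i(z)=\sigma}c_z\,\delta_{i,z}\,\iota h_{i,z}^{(k)}.\tag{10}$$

This is possible because $h_{i,z}^{(k)}$ is a polynomial in the interval indicators and the variables of weight at most $k$. By Lemma 3, the new arrays are local and their covariances converge to the identity. They are uncorrelated with the auxiliary variables, by integration by parts in $G$.

The limit law of this list is therefore the one on which the rules are defined. Put $f^i=x^i(\text{constructed variables})=\iota x^i$. Then $H_{i,z}^{(k)}=\rho^k\,\iota h_{i,z}^{(k)}$. By (5) and (10), the limiting cross-play equals $\Phi_\rho(x)$.

*Step 2: expressing the variables through action values.* Fix $i$ and $z$. For $m\ne i$, let $u^m$ be a polynomial in player $m$'s constructed variables, with the weighted degrees summing to at most $k$. Put

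$$Q_z=N^{-(p-1)/2}\sum_{\theta_{-i}}G_{\theta z}\prod_{m\ne i}u^m.$$

We claim that $Q_z-\delta_{i,z}\prod_{m\ne i}u^m$ equals, in $\mathcal H$, a fixed polynomial in player $i$'s variables of weight at most $k$. For an $i$-array $v$ of bounded degree, (6) gives

$$\Big\langle v,\ Q_z-\delta_{i,z}\prod_{m\ne i}u^m\Big\rangle=\sum_{m\ne i}\langle u^m,\delta_{m,z}g_m\rangle,\qquad g_m=v\prod_{m'\ne i,m}u^{m'}.\tag{11}$$

This identity holds at each $N$. Taking $v=Q_z$ and using Lemma 3(a) bounds the average norm of $Q_z$. Types in one interval are exchangeable and make up a positive fraction of all types. Hence $Q_z$ is tame.

Now let $v$ be tame, and enlarge the list so that $v$ lies in the range of $\iota$. As in the upper bound, write $g_m=\sum_b\alpha_b(S)e_b$ and $\delta_{m,z}g_m=\sum_b\alpha_b(S)\omega_b$.

Given $\xi^m$, each $\omega_b$ is jointly Gaussian with the constructed variables of player $m$. Put $\sigma=\sigma_m(z)$. By (10) and Lemma 3(b), its covariance with $W^m_{\sigma,t+1}$ is $c_z\nu_{m,\sigma}(t)^{-1/2}\langle h^{(t)}_{m,z},e_b\rangle$ whenever $\nu_{m,\sigma}(t)>0$. Its covariance with every other constructed variable is zero. Gaussian regression and the independence of $S$ give

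$$\langle u^m,\delta_{m,z}g_m\rangle=\sum_{t<k:\ \nu_{m,\sigma}(t)>0}\frac{c_z\,\mathbb E[u^mW^m_{\sigma,t+1}]}{\sqrt{\nu_{m,\sigma}(t)}}\ \langle h^{(t)}_{m,z},g_m\rangle.$$

Integrate out the blocks other than $i$ in the last inner product. The right side of (11) becomes $\langle v,R\rangle$, where $R$ is a polynomial of the claimed form that does not depend on $v$. Taking $v=Q_z-\delta_{i,z}\prod u^m-R$ proves the claim.

Extend (1) multilinearly and evaluate it on the table from which the variables are built. It follows that

$$\sqrt{\nu_{i,\sigma}(k)}\ W^i_{\sigma,k+1}=\sum_{\sum_{m\ne i}k_m=k}Q^i_\sigma\big[\big((x^m)^{(k_m)}\big)_m\big]-R_{i,\sigma,k}.\tag{12}$$

Here $R_{i,\sigma,k}$ is a fixed polynomial in the type's own variables of weight at most $k$. It is the Onsager correction of AMP.

*Step 3: obtaining a hierarchy.* Let $\|\cdot\|_N$ be the root mean square over types. We show by induction that the variables of weight at most $k$ can be approximated by Lipschitz functions of depth-$k$ records. The approximation is in $\|\cdot\|_N$, with arbitrarily small error and failure probability. The interval indicators and auxiliary variables serve as tags.

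Since moments are bounded, a polynomial in these variables can be approximated by a bounded Lipschitz function of them. For $(x^m)^{(k_m)}$, we may take its values in the linear span of $X_m$. The set $[0,1]\cdot X_m$ has nonempty interior in that span. So the approximation is a multiple of a difference of two models.

By a standard net argument, a Gaussian $p$-tensor has injective norm $O(\sqrt N)$ with probability tending to one. On that event, $\|Q^i[u]\|_N\le C\prod_{m\ne i}\|u^m\|_N$ for all $u$. Small errors in the models therefore cause small errors in (12), which completes the induction.

The rule uses finitely many weights and is Lipschitz, so a finite hierarchy approximates $f$. Lemma 4 transfers the return. None of the chosen functions depends on the ultrafilter, so both bounds hold for ordinary limits. ∎

### A.3 Proof of Theorem 2

**Upper bound.** Given rules $x^i$, define $K_i$ as in Lemma 5. In the hidden-action game, $\nu_{i,a}$ does not depend on $a$ and equals

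$$\nu_i(k)=\mathbb P\Big(\sum_{m\ne i}K_m=k\Big),$$

with the $K_m$ independent. Player $i$'s term in (2) is the left side of Lemma 5, with $w(k+1)=\rho^{4k+2}\nu_i(k)$.

Choose $B$ with $n^{1/d}\ll B\ll L$. Put $q_{i,\ell}=\mathbb P(K_i<B^{\ell+1})$ for $\ell<d$, and $q_{i,d}=1$. There are three cases.

- If $K_i<B$, then $w([1,K_i/B))=0$.
- If $B^\ell\le K_i<B^{\ell+1}$ with $1\le\ell<d$, then $w([1,K_i/B))\le\nu_i([0,B^\ell))\le\prod_{m\ne i}q_{m,\ell-1}$.
- If $K_i\ge B^d$, we use the total mass of $w$. It is at most $\prod_{m\ne i}q_{m,d-1}+\rho^{4B^d}$, and $\rho^{4B^d}\le e^{-2B^d/(n+1)}\to0$.

Lemma 5 now gives, uniformly over rules,

$$\frac{\Phi_\rho(x)}{\sqrt{2L}}\le\sum_i\sum_{\ell=1}^d(q_{i,\ell}-q_{i,\ell-1})\prod_{m\ne i}\sqrt{q_{m,\ell-1}}+o(1)\le v_d+o(1).\tag{13}$$

**The value of a QCH.** Define the level of an entry $(\theta,z)$ as the largest level among its types. The entry is used only if exactly one of its types has that level, and then only for one action of that type.

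Condition on all entries of level below $\ell$, in $G$ and in every run. For a given player, the values at level $\ell$ are then jointly Gaussian across runs, and i.i.d. across types and actions. By induction and the law of large numbers, the following limits are deterministic:

$$s_{i,\ell}=\lim_N\frac1N\sum_{j:\ \text{level}\le\ell}|\pi^i(j)|^2,\qquad s'_{i,\ell}=\lim_N\frac1N\sum_{j:\ \text{level}\le\ell}\pi^i(j)\cdot\tilde\pi^i(j).$$

Here $\pi$ and $\tilde\pi$ come from different runs. Note that $0\le s'\le s\le q$.

Player $i$'s values at level $\ell$ have limiting variance $\prod_{m\ne i}s_{m,\ell-1}$. If this is zero, the level contributes nothing. Otherwise put

$$\gamma_{i,\ell}=\prod_{m\ne i}\frac{s'_{m,\ell-1}}{s_{m,\ell-1}}.$$

The values in two runs have correlation $\rho^2\gamma_{i,\ell}$. The true values, against the partners' actual lower-level policies, have regression coefficient $\rho\gamma_{i,\ell}$ on the values in run $i$. Unused entries contribute zero in expectation. Hence

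$$\lim_N\mathrm{XP}=\sum_i\sum_{\ell\ge1}(q_{i,\ell}-q_{i,\ell-1})\,\rho\,\gamma_{i,\ell}\prod_{m\ne i}\sqrt{s_{m,\ell-1}}\ \ \mathbb E[\psi_{i,\ell}(U)\cdot U],\tag{14}$$

where $\psi_{i,\ell}$ is the softmax as a function of the standardized values. For a QCH of depth $d'$, this is at most $v_{d'}\sqrt{2L}$. This proves the last claim of the theorem.

**Lower bound.** Fix a nearly optimal $q$ in (3) with all $q_{i,0}>0$. Choose the temperatures so that every $\psi_{i,\ell}$ is the map of Lemma 6. Then $s\ge(1-1/C)q$. Let

$$\varepsilon_\ell=\max_{i,\ \ell'\le\ell}\big(1-\rho^2\gamma_{i,\ell'}\big).$$

Lemma 6 gives $s_{i,\ell}-s'_{i,\ell}\le q_{i,\ell}\beta^2\varepsilon_\ell$. Therefore

$$\varepsilon_1=\frac1{n+1},\qquad \varepsilon_{\ell+1}\le\frac1{n+1}+2p\beta^2\varepsilon_\ell.$$

For fixed $C$, it follows that $\varepsilon_d=O(L^{d-1}/n)\to0$. So $\rho\gamma_{i,\ell}\to1$ in (14). Let $A\to\infty$, then let $C\to\infty$ and let $q$ approach a maximizer. This gives $(v_d-o(1))\sqrt{2L}$. ∎

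### A.4 Proof of Theorem 3

**Upper bound.** After averaging over the random relabeling, the arrays $f^i$ in Appendix A.2 are equivariant. Smoothing by $T_\eta$ preserves this.

Let $P$ be a tame global array. Permuting the actions of type $j$ of player $i$ moves only entries in row $j$, so it fixes $P_{[j]}$. Hence $\mathbb E[f^i_a(j)P_{[j]}]=\mathbb E[P]/A$. By (4), $\langle f^i_a-1/A,\ \xi P\rangle=0$ for every tame $i$-array $\xi$ of order zero. Thus $\mathbb E[x^i_a\mid S,\xi^i]=1/A$.

For almost every $S$, the rules $y$ in (9) therefore satisfy $\mathbb E[y^i_a\mid\xi^i]=1/A$. Take $B$ as in Appendix A.3, and put $\lambda=e^{-1/B}$. Hypercontractivity, conditionally on $\xi^i$, gives

$$q_{i,0}\le e^2\sum_a\|T_\lambda y^i_a\|_2^2\le e^2A^{1-2/(1+\lambda^2)}=e^2A^{-\tanh(1/B)}\to0.$$

So the terms with $\ell=1$ in (13) vanish. The remaining terms sum to at most $v_{d-1}$.

**Lower bound.** For $d=1$, the uniform policy suffices. Let $d\ge2$, and choose an integer $B$ with $L\ll B\ll n^{1/(d-1)}$. Fix $C$ and a nearly optimal $q$ for $v_{d-1}$, with all $q_{i,0}>0$. We construct rules that use neither $\xi$ nor auxiliary variables.

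Assign a level in $\{0,\dots,d-1\}$ according to the quantile of $A^{-1/2}\sum_aW_{a,1}$, with cumulative probabilities $q_{i,\ell}$. Level 0 plays $\psi(W_{\cdot,1})$. This vector is independent of the level, because the softmax ignores a common shift. Level $\ell\ge1$ plays $\psi(U^\ell)$, where

$$U_a^\ell=\sum_{k=1}^{pB^\ell}b_{i,\ell}(k)\,W_{a,k+1}$$

and $b_{i,\ell}$ is a nonnegative unit vector.

For $\ell\le d-2$, let $y=x^i\,\mathbf 1\{\text{level}\le\ell\}$, and apply noise with parameter $\eta=e^{-1/B^{\ell+1}}$. The level changes with probability $o(1)$. Every softmax input used by $y$ keeps correlation $1-O(1/B)$. By Lemma 6, $y$ and its noisy copy $y'$ satisfy

$$2\sum_k(1-\eta^k)\|y^{(k)}\|_2^2=\mathbb E|y-y'|^2=o(1).$$

So $y$ has $o(1)$ mass above weight $B^{\ell+1}$. We also have $\langle x^i,y\rangle=\|y\|_2^2\ge(1-1/C)q_{i,\ell}$. By the Cauchy–Schwarz inequality,

$$\mathbb P(K_i\le B^{\ell+1})\ge(1-1/C)q_{i,\ell}-o(1).$$

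Since $\nu_i(0)=A^{-(p-1)}$, it follows for $1\le\ell\le d-1$, uniformly in $b$, that

$$\nu_i([1,pB^\ell])\ge(1-1/C)^{p-1}\prod_{m\ne i}q_{m,\ell-1}-o(1).\tag{15}$$

Consider the map that replaces each $b_{i,\ell}$ by the normalization of $(\sqrt{\nu_i(k)})_{1\le k\le pB^\ell}$. By (15), it is well defined and continuous for large $A$. Its domain is homeomorphic to a product of simplices, so it has a fixed point by Brouwer's theorem.

Evaluate (2) at this fixed point. The terms with $k=0$ are $o(1)$, and $\rho^{2k+1}\to1$ uniformly for $k\le pB^{d-1}$. Hence

$$\Phi_\rho(x)\ge(1-o(1))\,\mathbb E[\psi(U)\cdot U]\sum_i\sum_{\ell=1}^{d-1}(q_{i,\ell}-q_{i,\ell-1})\sqrt{\nu_i([1,pB^\ell])}-o(1).$$

By (15) and Lemma 6, this can be made $(v_{d-1}-o(1))\sqrt{2L}$.

These rules commute with permutations of the actions, and they use $W_{a,k+1}$ only when $\nu_i(k)>0$. A slight smoothing makes them Lipschitz and preserves both properties. Construction (10) then needs no seeds. By induction on $k$, it commutes with all permutations of types and of each type's actions. The resulting algorithm is unaffected by relabeling, and its limiting cross-play is the value of $\Phi_\rho$ at the smoothed rules. ∎

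### A.5 Proofs of the corollaries

**Corollary 1.** Under level-1 OBL, player 2 believes that player 1 acted uniformly, and best responds to that belief. Player 1 best responds to the resulting policy of player 2. The algorithm commutes with relabeling.

Split each table into its average over player 1's action and the centered remainder. The averages are independent of the remainders, jointly across $G$ and both runs. Player 2's policy depends only on the averages. Their contribution to $\mathrm{XP}$ is nonnegative, since player 2 maximizes its posterior mean.

Condition on the averages. Let $\alpha$ be the fraction of player 2's types on which the two runs agree. Player 1's centered true values and centered estimated values are Gaussian with correlation $\rho\alpha$. The remainders therefore contribute $\rho\,\mathbb E[\alpha]\,\mathbb E\max_aU_a$.

The quantity $\mathbb E[\alpha]$ is the probability that two Gaussian vectors with correlation $\rho^2$ have the same maximizer. The indicator vector of the maximizer is within squared distance $1-|\psi|^2$ of $\psi$. So Lemma 6 gives

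$$1-\mathbb E[\alpha]=O(1/C+C^2L/n).$$

This can be made $o(1)$ because $n\gg L$. Hence $\mathrm{XP}\ge(1-o(1))\sqrt{2L}$. Theorem 3 with $d=2$, together with $v_1=1$, gives the matching upper bound. ∎

**Corollary 2.** Apply Lemma 5 with $B=1$, and put $q_{i,k}=\mathbb P(K_i\le k)$. On the event $K_i=k$, we have $w([1,k))\le\prod_{m\ne i}q_{m,k-1}$. Treat the mass at $\infty$ as one final step. The resulting bound is a limit of sums of the form (3). By Lemma 7, it is at most $2p/(p+1)$, uniformly in $\rho$. Theorem 2 with large $d$ gives the reverse inequality.

The best self-play return is $\rho\,\mathbb E\max_\pi J(\pi)$, because $\mathbb E[G\mid Y]=\rho Y$ and $Y$ has the law of $G$. There are $A^{pN}$ deterministic joint policies, each with a Gaussian return of variance $1/N$. Hence $\mathbb E\max J\le t$, where $t=\sqrt{2pL}$.

For the lower bound we combine a second moment with concentration, following Frieze (1990). Let $Z_t$ count the deterministic policies with $J\ge t$. Suppose two policies agree on a fraction $R$ of all $pN$ types. Their returns have correlation $c\le R^p\le R^2$. Gaussian tail bounds give

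$$\frac{\mathbb P(\text{both returns are}\ge t)}{\mathbb P(J\ge t)^2}\le O(N)\,e^{Nt^2c/(1+c)}\le O(N)\,A^{pNR}.$$

Averaging over pairs gives $\mathbb EZ_t^2/(\mathbb EZ_t)^2\le O(N)\,2^{pN}$. Thus $\mathbb P(\max J\ge t)\ge2^{-pN}/O(N)$.

Gaussian concentration gives $\mathbb P(\max J\ge\mathbb E\max J+u)\le e^{-Nu^2/2}$ for $u\ge0$. Comparing the two bounds,

$$\liminf_N\mathbb E\max J\ge\sqrt{2pL}-\sqrt{2p\log2}.$$

Since $\rho\to1$ when $n\gg1$, the claim follows. ∎
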